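# WHEN DOES PRELIMINARY SMOOTHING IMPROVE ON LEAST SQUARES?

Claude

*Autonomous unpublished manuscript*

Consider a linear model with independent errors whose regressor has a bounded density $f$ with bounded support in $R^p$, $p\ge2$. The smooth regression estimators of Cristóbal, Faraldo and González Manteiga include ridge estimators, which can improve on least squares. We determine how far this property extends over their class of nonrandom, nonnegative symmetric kernels, for quadratic loss, small windows and large samples. In coordinates determined by the loss and the design, all kernels give an improvement near $\beta=0$ if and only if $f$ is a nonincreasing function of $|x|$. All histograms do so if and only if $f$ satisfies a parabolic Harnack inequality. When the relevant condition fails, some kernel, respectively some histogram, is worse than least squares at every $\beta$. For smooth isotropic designs and squared error, the best cubic histogram asymptotically recovers the fraction $(3-\rho)_+^2/16$ of the gain of ordinary ridge regression, where $\rho>0$ is the signal-to-noise ratio. Finally, every member of the class is matched or dominated by a ridge estimator whose nonrandom penalty matrix may depend on $f$.

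*AMS subject classifications.* Primary 62J05, 62J07; secondary 62G05, 62C15.

*Key words and phrases.* Presmoothing, ridge regression, histogram, Harnack inequality.

## 1. Introduction and statement of the results.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from the model $Y=X^\top\beta+\varepsilon$. The error is independent of $X$, with mean $0$ and variance $\sigma^2\in(0,\infty)$. Throughout, $X$ is a column vector in $R^p$, $p\ge2$, with a bounded density $f$ of bounded support. We put $\Sigma=E[XX^\top]$ and $\gamma=\beta/\sigma$.

A kernel $\delta$ gives the density estimate $\hat f(x)=n^{-1}\sum_i\delta(x,X_i)$ and the regression estimate $\hat\alpha(x)=\sum_iY_i\delta(x,X_i)/\sum_i\delta(x,X_i)$. Cristóbal, Faraldo and González Manteiga (1987) defined the smooth regression estimator

$$(1.1)\qquad \hat\beta_\delta=\arg\min_{a\in R^p}\int_{R^p}(\hat\alpha(x)-x^\top a)^2\hat f(x)\,dx .$$

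We use their conditions in the following form. Let $\mathcal K_0(h,M)$ be the set of nonrandom measurable kernels such that

(i) $0\le\delta\le Mh^{-p}$;

(ii) $\delta(x,z)=\delta(z,x)$;

(iii) $\int\delta(x,z)\,dz=1$, and $\delta(x,z)=0$ when $|x-z|>h$.

Let $\mathcal K_{1/2}(h,M)$ consist of those members that are positive semidefinite as operators on $L^2(R^p)$. It contains every histogram satisfying (i)–(iii), that is, every such kernel for which $\delta(x,\cdot)$ is uniform on the cell of a fixed partition containing $x$.

Those authors showed that (1.1) has the normal limit of least squares for sufficiently narrow windows, and that product convolution kernels yield ridge estimators. For each $\beta$, a small enough ridge factor improves on least squares [Hoerl and Kennard (1970)]. They closed by suggesting that improved estimators be sought in the rest of the class.

Gains from particular smoothers were studied by Faraldo Roca and González Manteiga (1987), and by Janssen, Swanepoel and Veraverbeke (2001), who used local linear fitting to handle boundary effects. The same construction appears in the literature on training with noise [Bishop (1995)]. There, Lin, Kaushik, Dyer and Muthukumar (2024) give risk bounds, up to constant factors, for general perturbations of the regressors. Such bounds cannot decide the comparison with least squares for small windows, where the ratio of risks tends to one. We know of no earlier necessary and sufficient condition for an improvement to hold throughout the class, and our main purpose is to give one.

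Fix a positive definite matrix $Q$ and let

$$(1.2)\qquad R_\delta=E[(\hat\beta_\delta-\beta)^\top Q(\hat\beta_\delta-\beta)],$$

where the expectation includes the design. Let $R_{LS}$ be the corresponding risk of least squares. A linear change of regressors preserves the two classes of kernels, apart from constant factors in $h$ and $M$. Replacing $X$ by $(\Sigma^{-1}Q\Sigma^{-1})^{1/2}X$, and transforming $\beta$ and $Q$ accordingly, we may therefore assume that $Q=\Sigma^2$. **All theorems are stated in these coordinates.** For the prediction loss $Q=\Sigma$, this just means that $\Sigma=I$.

For $\theta\in\{0,\frac12\}$, say that $C(\theta,\gamma)$ holds if, for every unit vector $u$,

$$(1.3)\qquad (u^\top x)\,\partial_uf\le\{\theta-(1-\theta)|x|^2(u^\top\gamma)^2\}f$$

in the sense of distributions on $R^p$. No smoothness of $f$ is assumed.

**THEOREM 1.4.** *Let $\theta\in\{0,\frac12\}$ and $\gamma_0\in R^p$.*

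(a) *Suppose that $C(\theta,\gamma_0)$ holds. For each $M$ there are $c,h_0,n_0>0$ such that, for $n\ge n_0$, $h\le h_0$ and every $\delta\in\mathcal K_\theta(h,M)$,*

$$R_\delta\le(1-ch^2)R_{LS}\qquad\text{whenever } |\gamma-\gamma_0|\le c\ \text{ and }\ nh^2|\gamma|^2\le c .$$

(b) *Suppose that $C(\theta,\gamma_0)$ fails. There are $M,c,h_0,n_0>0$ such that, for each $n\ge n_0$ and $h\le h_0$, some $\delta\in\mathcal K_\theta(h,M)$ satisfies*

$$R_\delta\ge(1+ch^2)R_{LS}\qquad\text{when }\gamma=\gamma_0 .$$

*If $\gamma_0=0$, this inequality holds for all $\beta$ and $\sigma$ simultaneously. If $\theta=\frac12$, the kernel can be taken to be a histogram with rectangular cells.*

Thus histograms alone decide the question for all positive semidefinite kernels. In part (a), a window of order $n^{-1/2}$ gives a gain of order $n^{-2}$, as for ridge regression. If $\gamma_0=0$ and $|\gamma|^2=O(1/n)$, a small fixed window removes a fixed fraction of the risk.

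The next theorem identifies the designs concerned.

**THEOREM 1.5.** (a) *$C(0,\gamma)$ holds if and only if $\gamma=0$ and $f$ agrees almost everywhere with a nonincreasing function of $|x|$.*

(b) *$C(\frac12,0)$ holds if and only if, for almost all pairs $(x,y)$ with $|x|<|y|$,*

$$(1.6)\qquad f(y)\le f(x)\exp\Big\{\frac12\Big(\ell+\frac{\vartheta^2}{\ell}\Big)\Big\},$$

*where $\ell=\log(|y|/|x|)$ and $\vartheta$ is the angle between $x$ and $y$.*

(c) *If $C(\frac12,\gamma)$ holds, the support of $f$ is a ball centered at the origin on which $|x^\top\beta|\le\sigma$. If $f$ is a nonincreasing function of $|x|$, this bound is also sufficient.*

Inequality (1.6) is a parabolic Harnack inequality on the sphere, with $-\log|x|$ in the role of time. We obtain it from (1.3) by the integration along paths used by Li and Yau (1986). It allows nonspherical designs, such as the density proportional to $1+x_1/3$ on the unit ball.

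In the original coordinates, the two theorems have the following consequences. Unless $f$ is a nonincreasing function of $x^\top\Sigma^{-1}x$ and $Q$ is proportional to $\Sigma$, the class contains estimators that least squares dominates for all large $n$. Their windows may tend to zero at any prescribed rate. For the uniform design on a cube, there are histograms with this defect under every loss (1.2). Also, for every design and every $\beta\ne0$, some kernels are harmful at $\beta$ however small the window. This is consistent with Theorem 1.4(a), because the neighborhood of $\gamma_0=0$ there depends on $M$.

For periodic kernels the best attainable gain can be computed exactly. Let $b(x)$ and $v(x)$ be the mean and covariance matrix of $Z-x$ when $Z$ has density $\delta(x,\cdot)$.

**THEOREM 1.7.** *Suppose that $Q=\Sigma=I$, $f\in C^1(R^p)$ and $\rho=|\gamma|^2>0$. Let $\delta_1$ satisfy* (i)–(iii) *and $\delta_1(x+j,z+j)=\delta_1(x,z)$ for $j\in\mathbb Z^p$. Let $V$ and $W$ be the averages of its $v$ and $bb^\top$ over $[0,1]^p$, and assume that $V+W=\lambda I$. Put $\delta_s(x,z)=s^{-p}\delta_1(x/s,z/s)$. For every sufficiently small $s_0>0$,*

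$$\lim_{n\to\infty}n^2\sup_{0<s\le s_0}(R_{LS}-R_{\delta_s})=\frac{p^2\sigma^2}{\rho}\,a_+^2,\qquad a=1-\frac{p^{-1}\operatorname{tr}W+\gamma^\top W\gamma}{2\lambda}.$$

*Convolution kernels, which here give ordinary ridge estimators, have $a=1$. Positive semidefinite kernels have $a\ge(3-\rho)/4$, with equality for the cubic histogram. If $\rho>3$, the cubic histogram has $R_{\delta_s}>R_{LS}$ for all $s\le s_0$ once $n$ is large.*

Under these assumptions the ordinary histogram recovers less than $9/16$ of the gain of ridge regression. It recovers none once the regression accounts for three quarters of $E[Y^2]$.

Our last result bounds what any member of the class can achieve.

**THEOREM 1.8.** *For each $M$ there are $h_0,n_0>0$ with the following property. If $n\ge n_0$, $h\le h_0$ and $\delta\in\mathcal K_0(h,M)$, there is a nonrandom positive semidefinite matrix $K=K(\delta,n,f)$ such that*

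$$\hat\beta_K=\Big(\sum_iX_iX_i^\top+K\Big)^{-1}\sum_iX_iY_i$$

*either equals $\hat\beta_\delta$ almost surely or has strictly smaller risk for all $\beta$ and $\sigma$.*

This complement follows the line of the fixed-design admissibility theory of Cohen (1966) and Rao (1976). For random designs, Ayme and Loureiro (2025) show that ridge estimators with a penalty matrix minimize average risk among linear rules. We pass to domination at every parameter value by convex duality. Since $K$ depends on $f$, the theorem provides a benchmark rather than a procedure. None of our results covers kernels selected using the responses.

## 2. Proofs.

Constants may depend on $p$, $f$, $M$ and a bound for $|\gamma|$. The symbol $o(1)$ refers to $h\to0$ and $n\to\infty$ jointly, with no relation between them, and is uniform in the kernel. We take $h\le1$ and write $\eta=h+n^{-1/2}$ and $g(x)=xf(x)$. Inside expectations, $b$ and $v$ are evaluated at $X$.

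By (i) and (iii), each one-dimensional marginal of $\delta(x,\cdot)$ has density at most $C/h$. Hence, for some $c_0>0$,

$$(2.1)\qquad |b|\le h,\qquad c_0h^2I\preceq v\preceq h^2I .$$

For integrable $\psi$, interchanging the arguments of $\delta$ gives

$$(2.2)\qquad \int\psi\, b\,dx=-\frac12\iint\{\psi(x+w)-\psi(x)\}\,w\,\delta(x,x+w)\,dw\,dx .$$

By (i), the norm of this integral is at most $Ch\,\omega_\psi(h)$, where

$$\omega_\psi(h)=\sup_{|w|\le h}\|\psi(\cdot+w)-\psi\|_1\to0 .$$

We first establish (I) an expansion of the risk and (II) an inequality for positive semidefinite kernels.

**(I)** Put $H=(x+b)b^\top+v$ and $B=E[H(X)]$. For a matrix function $G$, let

$$\Gamma_G=E\big[2X^\top G(X)b+|b|^2+2\operatorname{tr}v-|X|^2(b^\top\gamma)^2\big].$$

We shall show that

$$(2.3)\qquad n\sigma^{-2}(R_\delta-R_{LS})=(1+o(1))\,n|B\gamma|^2-\Gamma_{G_n}+o(h^2).$$

Here $G_n$ does not depend on $\delta$, and $G_n-I$ and its first derivatives are $O(n^{-1/2})$ uniformly on bounded sets.

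Let $S=(x+b)(x+b)^\top+v$. Write $\bar S,\bar H,\bar v,\bar\Sigma$ for the sample means of $S,H,v,xx^\top$. The normal equations of (1.1) give

$$\hat\beta_\delta-\beta=-\bar S^{-1}\bar H\beta+\bar S^{-1}n^{-1}\sum_i(X_i+b(X_i))\varepsilon_i .$$

We need moments of the inverse matrices. The following elementary bound suffices; see Mourtada (2022) for sharp results. If the least eigenvalue of $\sum_{i\le p}X_iX_i^\top$ is at most $t^2$, one of these $p$ vectors lies within $t\sqrt p$ of the span of the others. This has probability at most $Ct$. For a block of $33p$ observations the probability is therefore at most $(Ct)^{33}$, so the reciprocal of the least eigenvalue belongs to $L^{16}$. Split the sample into such blocks. Superadditivity of the least eigenvalue and Jensen's inequality show that $\bar\Sigma^{-1}$ is bounded in $L^{16}$ for $n\ge33p$.

By (2.1), for unit $u$,

$$(u^\top x)^2\le2(u^\top(x+b))^2+2h^2\le Cu^\top Su ,$$

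so $\bar S^{-1}$ is also bounded in $L^{16}$. Consequently $\Sigma\bar S^{-1}-I=(\Sigma-\bar S)\bar S^{-1}$ is $O(\eta)$ in $L^8$. Similarly $nR_{LS}/\sigma^2\to\operatorname{tr}\Sigma$.

Conditioning on the design, the left side of (2.3) equals $\Delta_1+\Delta_2+\Delta_3$, where

$$\Delta_1=nE|\Sigma\bar S^{-1}\bar H\gamma|^2,\qquad \Delta_2=-E\operatorname{tr}(\Sigma^2\bar S^{-1}\bar v\bar S^{-1}),\qquad \Delta_3=E\operatorname{tr}\{\Sigma^2(\bar S^{-1}-\bar\Sigma^{-1})\}.$$

We have $\|\bar H\gamma\|_{L^4}\le|B\gamma|+Chn^{-1/2}$ and $nE|\bar H\gamma|^2=(n-1)|B\gamma|^2+E|H\gamma|^2$. Also $H\gamma=x\,b^\top\gamma+O(h^2)$. Hölder's inequality therefore gives

$$\Delta_1=(1+O(\eta))\,n|B\gamma|^2+E[|X|^2(b^\top\gamma)^2]+O(\eta h^2),\qquad \Delta_2=-E\operatorname{tr}v+O(\eta h^2).$$

For $\Delta_3$, let $d=xb^\top+bx^\top+bb^\top+v$, whose sample mean is $\bar d=\bar S-\bar\Sigma$. Then

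$$\bar S^{-1}-\bar\Sigma^{-1}=-\bar\Sigma^{-1}\bar d\,\bar\Sigma^{-1}+\bar\Sigma^{-1}\bar d\,\bar S^{-1}\bar d\,\bar\Sigma^{-1}.$$

Applying (2.2) to the components of $g$ gives $\|\bar d\|_{L^4}\le Ch(\omega_g(h)+\eta)=o(h)$. The second term thus contributes $o(h^2)$. By exchangeability, the first contributes $-E\operatorname{tr}\{G_n(X)d(X)\}$, where

$$G_n(x)=E[\Sigma_x^{-1}\Sigma^2\Sigma_x^{-1}],\qquad \Sigma_x=n^{-1}\Big(xx^\top+\sum_{i\ge2}X_iX_i^\top\Big).$$

The matrix $\Sigma_x^{-1}$ is bounded in $L^{16}$ for large $n$. On bounded sets, $\Sigma_x-\Sigma$ is $O(n^{-1/2})$ in $L^{16}$ and the derivatives of $\Sigma_x$ are $O(1/n)$. This gives the asserted bounds on $G_n$. It follows that

$$\Delta_3=-E[2X^\top G_n(X)b+|b|^2+\operatorname{tr}v]+o(h^2),$$

which proves (2.3).

If $\omega_g(h)=O(h)$, the function $(G_n-I)g$ has modulus $O(n^{-1/2}h)$. Applying (2.2) to it and to $g$, we obtain

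$$(2.4)\qquad B=O(h^2)\quad\text{and}\quad\Gamma_{G_n}=\Gamma_I+o(h^2)\qquad\text{if }\omega_g(h)=O(h).$$

**(II)** For fixed $u\in R^p$ and a fixed nonnegative $F\in L^1$, we show that, uniformly over $\mathcal K_{1/2}(h,M)$,

$$(2.5)\qquad \int F\,\{u^\top vu-(u^\top b)^2\}\,dx\ge-o(h^2).$$

The expression in braces is $O(h^2)$, so by approximation in $L^1$ we may take $F=\psi^2$ with $\psi\in C_c^\infty$. The operator $P$ with kernel $\delta$ is a contraction by (ii) and (iii). Thus $0\preceq P\preceq I$, and for complex $\varphi\in L^2$,

$$\iint|\varphi(z)-\varphi(x)|^2\delta(x,z)\,dz\,dx=2\langle\varphi,(I-P)\varphi\rangle\ge2\|(I-P)\varphi\|_2^2 .$$

Take $\varphi(x)=\psi(x)\exp(ih^{-1/2}u^\top x)$. For $|w|\le h$,

$$\varphi(x+w)-\varphi(x)=ih^{-1/2}(u^\top w)\varphi(x)+O(h),$$

and the remainder vanishes outside a fixed bounded set. Substituting and multiplying by $h$ gives

$$\int\psi^2\{u^\top vu+(u^\top b)^2\}\,dx\ge2\int\psi^2(u^\top b)^2dx-O(h^{5/2}),$$

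which proves (2.5).

**Proof of Theorem 1.4.** Take $\gamma=\gamma_0$ at first, and define the matrix distributions

$$T=\tfrac12(x\nabla f^\top+\nabla f\,x^\top),\qquad N=\{\theta I-(1-\theta)|x|^2\gamma\gamma^\top\}f-T .$$

Condition $C(\theta,\gamma)$ says that $u^\top Nu\ge0$ for all $u$. If $J$ is antisymmetric, then $x^\top Jx=0$, so

$$(2.6)\qquad (Jx)^\top N(Jx)=\{\theta|Jx|^2-(1-\theta)|x|^2(\gamma^\top Jx)^2\}f .$$

(a) A nonnegative distribution with compact support is a finite measure. By polarization, $N$ is a finite positive semidefinite matrix measure, and $T$ is also a finite matrix measure. The identity

$$|x|^2\nabla f=2Tx-x\operatorname{tr}T$$

shows that the derivative $Dg=fI+x\nabla f^\top$ is a finite measure on $R^p\setminus\{0\}$. Since $|g|\le C|x|$, smoothly cutting $g$ off within distance $r$ of the origin adds only $O(r^p)$ to its total variation. Letting $r\to0$, we find that $g$ has bounded variation on $R^p$. Hence $\omega_g(h)=O(h)$, and (2.4) applies.

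Let $N_a$ be the density of the absolutely continuous part of $N$. Both this part and the singular part are positive semidefinite. Define the integrable matrix function

$$\Lambda=\{(1+\theta)I-(1-\theta)|x|^2\gamma\gamma^\top\}f-N_a .$$

For each $w$ we have $\partial_w(w^\top g)=|w|^2f+w^\top Tw\le w^\top\Lambda w$ as distributions. Mollifying, integrating along a segment and passing to the limit in $L^1$ gives

$$w^\top\{g(x+w)-g(x)\}\le\int_0^1w^\top\Lambda(x+tw)w\,dt\qquad\text{for almost all }x .$$

Insert this in (2.2). By (i), replacing $\Lambda(x+tw)$ by $\Lambda(x)$ costs at most $Ch^2\omega_\Lambda(h)$. Therefore

$$2E[X^\top b]\ge-\int\operatorname{tr}\{\Lambda(v+bb^\top)\}\,dx-o(h^2),$$

and so

$$\Gamma_I\ge\int\operatorname{tr}\{N_a(v+bb^\top)\}\,dx+E\operatorname{tr}\big[(I+|X|^2\gamma\gamma^\top)\{(1-\theta)v-\theta bb^\top\}\big]-o(h^2).$$

If $\theta=0$, the first term is nonnegative and the second is at least $pc_0h^2$ by (2.1).

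If $\theta=\frac12$, the second term is at least $-o(h^2)$ by (2.5), and the first is at least $c_0h^2\int\operatorname{tr}N_a$. This integral is positive. Indeed, for $J\ne0$ the polynomial in (2.6) has a nonzero quadratic part, so it vanishes only on a null set. Thus (2.6) is a nonzero absolutely continuous measure, which forces $N_a\ne0$.

In either case $\Gamma_I\ge c_1h^2$ for small $h$, with $c_1>0$. Moving from $\gamma_0$ to a nearby $\gamma$ changes $\Gamma_I$ by at most $Ch^2|\gamma-\gamma_0|$. By (2.3) and (2.4),

$$n\sigma^{-2}(R_\delta-R_{LS})\le h^2\{Cnh^2|\gamma|^2+C|\gamma-\gamma_0|-c_1+o(1)\}.$$

Since $nR_{LS}/\sigma^2\to\operatorname{tr}\Sigma$, part (a) follows.

(b) There are a unit vector $u$ and $\phi\in C_c^\infty$ with $0\le\phi\le1$ such that

$$A:=\langle u^\top Nu,\phi\rangle=E\big[(u^\top X)\partial_u\phi(X)+\{1+\theta-(1-\theta)|X|^2(u^\top\gamma)^2\}\phi(X)\big]<0 .$$

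We construct a kernel at random and then fix a realization. Let $k\ge2$ be an integer and $s=h/(k\sqrt p)$. Call a row of $k$ cubes of side $s$, aligned along $u$, a rod. Its diameter is at most $h$. Tile $R^p$ by a rectangular lattice of rods, translated uniformly at random. Given the tiling, declare each rod active with probability equal to the value of $\phi$ at its center, independently of the others. Let $\delta(x,\cdot)$ be uniform on

- the cube containing $x$, if its rod is inactive;
- the whole rod, if the rod is active and $\theta=\frac12$;
- cube number $k+1-j$ of the rod, if the rod is active, $\theta=0$ and $x$ lies in cube number $j$.

Every realization belongs to $\mathcal K_\theta(h,M)$ with $M=(k\sqrt p)^p$. For $\theta=\frac12$ it is a histogram.

Write $E^*$ for expectation over this construction, and fix $x$. The displacement of $x$ from the center of its rod is $tu+y$. Here $y$ is uniform on the centered cube, and $t$ is independent of $y$ and uniform on $k$ centered values with spacing $s$. Put

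$$\tau=E^*t^2=s^2(k^2-1)/12\ge h^2/(16p),\qquad\kappa=2(1-\theta).$$

If $\xi$ indicates that the rod is active, then for both values of $\theta$,

$$b=-y-\xi\kappa tu,\qquad v=\tfrac{s^2}{12}I+\xi\kappa(2-\kappa)\tau uu^\top .$$

Moreover $E^*[\xi\mid t,y]=\phi(x)-(tu+y)^\top\nabla\phi(x)+O(h^2)$. Hence, uniformly in $x$ and $k$,

$$\begin{aligned}E^*b&=\kappa\tau(\partial_u\phi)\,u+O(h^3),\\ E^*bb^\top&=\tfrac{s^2}{12}I+\kappa^2\tau\phi\,uu^\top+O(h^3),\\ E^*v&=\tfrac{s^2}{12}I+\kappa(2-\kappa)\tau\phi\,uu^\top+O(h^3).\end{aligned}$$

Now $\kappa^2+2\kappa(2-\kappa)=2\kappa(1+\theta)$ and $\kappa^2=2\kappa(1-\theta)$. Since $G_n$ does not depend on the kernel, we obtain

$$E^*\Gamma_{G_n}=2\kappa\tau A+O(h^2/k^2)+O(\eta h^2),$$

with constants independent of $k$. Fix $k$ large. For small $h$ and large $n$, some realization then has $\Gamma_{G_n}\le-c_2h^2$, with $c_2>0$. The first term on the right of (2.3) is nonnegative for small $\eta$, so the required inequality follows.

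Finally, $R_{LS}$ does not depend on $\beta$, while $R_\delta$ is its value at $\beta=0$ plus a nonnegative quadratic form in $\beta$. This proves the assertion about $\gamma_0=0$. □

**Proof of Theorem 1.5.** We first show, for both values of $\theta$, that $C(\theta,0)$ is equivalent to

$$(2.7)\qquad f(y)\le f(x)\exp\{\theta(\ell+\vartheta^2/\ell)\}\qquad\text{for almost all pairs with }|x|<|y| .$$

For bounded functions it suffices to check $C(\theta,0)$ away from the origin. Indeed, cutting off a test function within distance $r$ of the origin changes the pairing by $O(r^p)$.

Both conditions hold for positive constants. Both are preserved by rotations, dilations, positive mixtures and limits in $L^1_{\rm loc}$. Average $f$ against a smooth, compactly supported approximate identity on the group of rotations and dilations, and add a positive constant tending to zero. This group acts transitively on $R^p\setminus\{0\}$. The resulting functions are therefore bounded, positive and smooth there, and they converge to $f$ in $L^1_{\rm loc}$. So it is enough to prove the equivalence for such functions.

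Let $x(t)=e^t\zeta(t)$, where $\zeta$ moves along a great circle of the unit sphere at constant speed $q\ge0$. Then $x^\top\dot x=|x|^2$ and $|\dot x|^2=(1+q^2)|x|^2$. Inequality (1.3), with $\gamma=0$ and $u$ parallel to $\dot x$, reads

$$\frac d{dt}\log f(x(t))\le\theta(1+q^2).$$

Up to sign, every direction not orthogonal to $x$ arises in this way, and (1.3) is trivial in the orthogonal directions. Integrating from $x$ to $y$ with $q=\vartheta/\ell$ gives (2.7). Conversely, applying (2.7) to two nearby points of the curve gives the differential inequality.

This proves (b). For $\theta=0$, (2.7) says that the smooth approximations are nonincreasing functions of $|x|$, and hence that $f$ is one almost everywhere.

Now suppose that $C(\theta,\gamma)$ holds. Then $C(\theta,0)$ holds. Since $N$ is a positive semidefinite measure, (2.6) also gives

$$(2.8)\qquad(1-\theta)|x|^2(\gamma^\top Jx)^2\le\theta|Jx|^2\qquad\text{on the support of }f .$$

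If $\theta=0$, it follows that $J\gamma=0$ for every antisymmetric $J$. As $p\ge2$, this means $\gamma=0$, which completes (a).

If $\theta=\frac12$, let $r$ be the maximum of $|x|$ on the support. By (1.6), $f>0$ almost everywhere on $\{|x|<r\}$, so the support is the ball of radius $r$. Choose $x\perp\gamma$ with $|x|=r$, and take $J=\gamma x^\top-x\gamma^\top$. Then (2.8) gives $r|\gamma|\le1$, which is the bound in (c).

Conversely, let $f$ be a nonincreasing function of $|x|$ and let $r|\gamma|\le1$. The left side of (1.3) is nonpositive by (a), and for $\theta=\frac12$ the right side is nonnegative. □

**Proof of Theorem 1.7.** Here $g\in C_c^1$, so (2.4) applies. For the kernel $\delta_s$, the bounded functions $s^{-2}v$ and $s^{-2}bb^\top$ are rescalings of fixed periodic functions. As $s\to0$, they converge to $V$ and $W$ when integrated against any fixed integrable function. By (2.2) and Taylor's formula,

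$$E[Xb^\top]=-\frac12\int Dg\,(v+bb^\top)\,dx+o(s^2)=-\frac{\lambda s^2}2\int Dg\,dx+o(s^2)=o(s^2).$$

Using $E|X|^2=p$, we obtain

$$B=\lambda s^2I+o(s^2),\qquad\Gamma_I=s^2(2p\lambda-\operatorname{tr}W-p\gamma^\top W\gamma)+o(s^2)=2pa\lambda s^2+o(s^2).$$

With $t=n\lambda s^2$, expansion (2.3) becomes

$$n^2\sigma^{-2}(R_{LS}-R_{\delta_s})=(2pa+o(1))\,t-(\rho+o(1))\,t^2 .$$

For $s_0$ small and $n$ large, this is negative outside a fixed bounded range of $t$. On that range $s\to0$ uniformly as $n\to\infty$. The supremum therefore tends to $p^2a_+^2/\rho$. If $a<0$, the expression is negative for every $s\le s_0$.

A symmetric convolution kernel has $W=0$. For a positive semidefinite kernel, (2.5) with $F=f$ gives $W\preceq V$. Hence $W\preceq\lambda I/2$ and $a\ge1-(1+\rho)/4$. The cubic histogram has $V=W=I/12$, which gives equality. □

**Proof of Theorem 1.8.** Let $\mathbf X$ be the $n\times p$ design matrix and $\mathbf Y$ the response vector. Consider the Hilbert space of square integrable $p\times n$ matrix functions $L$ of $\mathbf X$. The estimator $L\mathbf Y$ has risk $\beta^\top\mathcal B(L)\beta+\sigma^2\mathcal V(L)$, where

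$$\mathcal B(L)=E[(L\mathbf X-I)^\top Q(L\mathbf X-I)],\qquad\mathcal V(L)=E\operatorname{tr}(L^\top QL).$$

By (I), $\hat\beta_\delta=L_\delta\mathbf Y$ for some $L_\delta$ in this space, and $L_\delta\mathbf X-I=-\bar S^{-1}\bar H$. Thus $\mathcal B(L_\delta)=O(h^2)$, and we may assume that $\mathcal B(L_\delta)\preceq Q/4$.

For $0\le t\le\frac14$, the constraint $\mathcal B(L)\preceq\mathcal B(L_\delta)+tQ$ defines a nonempty closed convex set. The squared Hilbert norm $\mathcal V$ has a unique minimizer $L_t$ on it.

For $t>0$, $L_\delta$ satisfies the constraint strictly. The Lagrange multiplier theorem for strictly feasible convex problems [Luenberger (1969), Section 8.3] then gives a nonrandom matrix $\Pi_t\succeq0$ such that $L_t$ minimizes $\mathcal V(L)+\operatorname{tr}\{\Pi_t\mathcal B(L)\}$ over the whole space. Minimizing for each $\mathbf X$ yields

$$L_t=\Pi_t\mathbf X^\top(I+\mathbf X\Pi_t\mathbf X^\top)^{-1}.$$

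Let $u$ be a unit vector. Since $\mathcal B(L_t)\preceq Q/2$, the Cauchy–Schwarz inequality gives

$$E\big[(u^\top L_t\mathbf XQ^{-1}u-u^\top Q^{-1}u)^2\big]\le\tfrac12(u^\top Q^{-1}u)^2 .$$

But $|u^\top L_t|\le|\Pi_tu|\,\|\mathbf X\|$, and $\mathbf X$ is bounded for fixed $n$. Hence $|\Pi_tu|$ is bounded away from zero, uniformly in $u$ and $t$. The matrices $K_t=\Pi_t^{-1}$ therefore exist and are bounded, and $L_t=(\mathbf X^\top\mathbf X+K_t)^{-1}\mathbf X^\top$.

Let $K_t\to K$ along a sequence $t\downarrow0$. Then $L_t\to L_K=(\mathbf X^\top\mathbf X+K)^{-1}\mathbf X^\top$ almost surely. By Fatou's lemma,

$$\mathcal B(L_K)\preceq\mathcal B(L_\delta),\qquad\mathcal V(L_K)\le\liminf\mathcal V(L_t)\le\mathcal V(L_0).$$

So $L_K$ is the unique minimizer $L_0$. Since $L_\delta$ is feasible for $t=0$, either $L_\delta=L_K$ almost surely or $\mathcal V(L_K)<\mathcal V(L_\delta)$. In the second case $\hat\beta_K$ has strictly smaller risk for all $\beta$ and $\sigma$. □
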